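# On Compiling CNFs One Variable Away from Few Subterms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove exponential lower bounds for CNFs that fall into a class with *few subterms* once a single variable is deleted. First, we construct such a class, closed under variable and clause deletion, for which CNFs on $n$ variables at deletion distance one require OBDDs, and even structured DNNFs, of size $2^{\Omega(\sqrt n)}$. This refutes a fixed-parameter size bound stated in a 2014 preprint of Bova and Slivovsky. Second, for every $\varepsilon>0$, we raise the OBDD lower bound to $2^{\Omega(n^{1-\varepsilon})}$ with a class closed under clause deletion only. We also prove that the fixed-parameter bound does hold for classes of bounded degree closed under clause deletion. Under both closure properties, a CNF of size $s$ at distance $k$ always has OBDD size $2^{k+O(s^{6/7}\log s)}$.

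## 1 Introduction

*Motivation.* Bova and Slivovsky [4] explain the polynomial OBDD size of variable convex CNFs and of bounded treewidth CNFs by one condition, the *few subterms* property: along a suitable variable ordering, assigning a prefix leaves only polynomially many distinct formulas. They then extend this to formulas near such a class. Their Theorem 4 states that if a class $\mathcal F$ has few subterms and is closed under variable and clause deletion, then a CNF that enters $\mathcal F$ after $k$ deletions has OBDD size $f(k)$ times a polynomial. (All references to [4] are to the arXiv version of November 2014.)

Behind this statement lies a basic question about variable orderings. Assigning the deleted variables produces several subformulas of one CNF $E\in\mathcal F$. Each has a good ordering, but an OBDD has to use the same ordering for all of them. *If every subformula of a CNF has a good ordering, must any two of them share one?* Two familiar observations bear on this question without deciding it.

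- Two functions with incompatible orderings can be joined by a selector variable into a function that is hard for OBDDs. This device is folklore; see [9], and the junction variables of Calì and Razgon [5]. Here, however, the union of the two formulas and all its subformulas must be easy too. In the terminology of [6], we need a deletion backdoor into a clause-induced class, and not merely a strong backdoor.
- For the classes treated in [4], the ordering comes from the incidence graph and serves all subformulas at once. Similarly, the width measure of Sæther, Telle, and Vatshelle [8] counts sets of satisfied clauses, and so cannot grow when clauses are removed.

*Contribution.* We answer the question negatively. Throughout, $n$ is the number of variables of a formula and $s$ is its size.

**Result 1.** There is a class with constructive few subterms, closed under variable and clause deletion, such that some CNFs at deletion distance one from it require structured DNNFs of size $2^{\Omega(\sqrt n)}$ (Theorem 2).

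The bound applies in particular to OBDDs, nondeterministic OBDDs, and SDDs. Hence Theorem 4 of [4] fails already for $k=1$.

A subformula and the original formula can in fact be so incompatible that no common ordering does much better than the trivial $O(2^n)$ bound.

**Result 2.** For every $\varepsilon>0$ there is a class with constructive few subterms, closed under clause deletion, such that some CNFs of size polynomial in $n$ at deletion distance one from it have OBDD size $2^{\Omega(n^{1-\varepsilon})}$ (Theorem 3).

Both constructions use pairs of clauses $c'\subsetneq c$. The presence of $c'$ obstructs some orderings, but it enables others, because it hides $c$ from the subterms. Every subformula has an ordering adapted to the short clauses that it contains. The additional variable switches all short clauses on and off, and then no ordering works.

We also determine some conditions under which upper bounds survive.

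**Result 3.** Let $\mathcal F$ have few subterms and be closed under clause deletion. CNFs at deletion distance $k$ from $\mathcal F$ have OBDD size $2^k s^{O(1)}$ if $\mathcal F$ has bounded degree. They have OBDD size $2^{k+O(s^{6/7}\log s)}$ if $\mathcal F$ is also closed under variable deletion (Theorem 1).

Thus Result 1 cannot be strengthened to a bound of the form $2^{\Omega(s)}$, which [4] obtains for expander CNFs. The following table summarizes the situation at distance one.

| Hypothesis besides few subterms | OBDD size at distance one |
|---|---|
| None | can be $2^{\Omega(s)}$ |
| Closed under clause deletion | can be $2^{\Omega(n^{1-\varepsilon})}$ |
| Closed under variable and clause deletion | can be $2^{\Omega(\sqrt n)}$ and $2^{\Omega(s^{1/4})}$; always $2^{O(s^{6/7}\log s)}$ |
| Closed under clause deletion, bounded degree | always polynomial |

*Organization.* Section 2 fixes notation and collects three known facts. Section 3 proves the upper bounds and locates the gap in the argument of [4]. Section 4 proves the lower bounds, and Section 5 lists what remains open.

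## 2 Preliminaries

A *clause* is a finite set of literals on distinct variables, and a *CNF* is a finite set of clauses. A *subformula* of a CNF $F$ is a subset of $F$. We write $\mathsf{var}(F)$ for the variables of $F$ and put $\mathsf{size}(F)=\sum_{c\in F}|c|$. A CNF has *degree* $\Delta$ if each clause has at most $\Delta$ literals and each variable occurs in at most $\Delta$ clauses.

For a set $Y$ of variables, $c|_Y$ denotes the set of literals of $c$ on variables in $Y$. For an assignment $f\colon P\to\{0,1\}$, let
$$F[f]=\{\,c|_{\mathsf{var}(F)\setminus P}\mid c\in F,\ f\text{ makes no literal of }c\text{ true}\,\}.$$
Since $F[f]$ is a set, clauses with equal remainders are merged. Following [4], the *$P$-subterms* of $F$ are the members of
$$\mathsf{st}(F,P)=\{F[f]\mid f\colon P\to\{0,1\}\}.$$
Variables of $P$ outside $\mathsf{var}(F)$ play no role here. A clause is *finished* at $P$ if all its variables are in $P$, and *active* at $P$ if it has variables both inside and outside $P$. Finished clauses contribute at most the empty clause to a subterm.

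Let $\sigma$ order a superset of $\mathsf{var}(F)$. We identify its prefixes with sets of variables. The *subterm width* $\mathsf{stw}(F,\sigma)$ is the maximum of $|\mathsf{st}(F,P)|$ over all prefixes $P$, and $\mathsf{stw}(F)=\min_\sigma\mathsf{stw}(F,\sigma)$. A class has *few subterms* if $\mathsf{stw}(F)\le p(\mathsf{size}(F))$ for all its members and some nondecreasing polynomial $p$. It has *constructive few subterms* if orderings achieving such a bound can be found in polynomial time. In our constructions, the indices of a variable are part of its name.

*Deleting* a set $D$ of variables and clauses from $F$ yields $\{c|_{\mathsf{var}(F)\setminus D}\mid c\in F\setminus D\}$. The *deletion distance* of $F$ from a class is the least size of a set whose deletion yields a member of the class.

We refer to [9] for OBDDs. A *structured DNNF* is a circuit of $\vee$-gates and binary $\wedge$-gates over literals and constants that respects a *vtree*, that is, a binary tree whose leaves are the variables. Respecting the vtree means that the two inputs of each $\wedge$-gate have their variables below the left and right child, respectively, of some node. OBDDs translate into structured DNNFs with linear overhead. A *rectangle* for a partition $(R,B)$ of the variables is the conjunction of a function of $R$ and a function of $B$.

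**Fact 1** ([4, Theorem 1]). Given a CNF $F$ on $n\ge1$ variables and an ordering $\sigma$, an OBDD for $F$ of size $O(n\cdot\mathsf{stw}(F,\sigma))$ can be built in time polynomial in $\mathsf{size}(F)$ and $\mathsf{stw}(F,\sigma)$.

**Fact 2** ([9, Chapter 3]). If $P$ is a prefix of the ordering of an OBDD, then the OBDD has at least as many nodes as its function has distinct restrictions by assignments of $P$. Fixing variables does not increase OBDD size.

**Fact 3** ([7, 3]). Consider a structured DNNF of size $S$, and let $R$ be the set of variables below any node of its vtree. The function computed is a disjunction of $O(S)$ rectangles for the partition into $R$ and the remaining variables.

## 3 Compilability at Small Distance

In this section, we introduce a variant of subterm width that behaves well under deletion (Section 3.1). We then relate it to subterm width for CNFs of small degree (Section 3.2).

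### 3.1 Common Orderings

Lemma 4 of [4] asserts that undoing $k$ deletions multiplies the subterm width by at most $2^k$. Inequality (3) in its proof assumes that a subformula has no more subterms than the whole formula. Merging of clauses makes this false.

**Example 1 (Unit Clauses).** By [4, Theorem 7], there are arbitrarily large monotone 2-CNFs $G$ with OBDD size $2^{\Omega(\mathsf{size}(G))}$. Put
$$E=G\cup\{\{v\}\mid v\in\mathsf{var}(G)\},\qquad F=G\cup\{\{v,z\}\mid v\in\mathsf{var}(G)\},$$
where $z$ is a new variable. An active clause of $E$ can only leave a unit clause that is present anyway, so $\mathsf{stw}(E)\le2$. Deleting $z$ from $F$ gives $E$. Setting $z=1$ gives $G$, so $F$ has OBDD size $2^{\Omega(\mathsf{size}(F))}$.

The example refutes the lemma. It does not refute Theorem 4 of [4], because a class closed under clause deletion that contains $E$ also contains $G$. The lemma becomes correct for the following measure.

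**Definition 1 (Common Subterm Width).** For a CNF $E$, let
$$\mathsf{cstw}(E)=\min_\sigma\max_{E'\subseteq E}\mathsf{stw}(E',\sigma).$$

**Lemma 1.** *If $E$ is obtained from $F$ by deleting a set of $k$ variables and clauses, then $\mathsf{cstw}(F)\le2^k\,\mathsf{cstw}(E)$.*

*Proof.* We adapt the argument of [4]. Let $V$ and $C$ be the deleted variables and clauses. Order $V$ first, then $\mathsf{var}(E)$ so as to attain $\mathsf{cstw}(E)$, and then any remaining variables. Fix a prefix $P$ and a subformula $F'\subseteq F$.

The formula $F'\cap C$ has at most $2^{|C|}$ $P$-subterms. If $P\subseteq V$, then $F'\setminus C$ has at most $2^{|V|}$. Otherwise $V\subseteq P$. Each assignment of $V$ turns $F'\setminus C$ into a subformula of $E$, so $F'\setminus C$ has at most $2^{|V|}\mathsf{cstw}(E)$ $P$-subterms. Every subterm of $F'$ is the union of a subterm of each part, and the bound follows. ∎

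The orderings used in [4] for variable convex and bounded treewidth CNFs work for all subformulas. So the fixed-parameter size bounds for these classes remain valid, and so does compilation parameterized by the size of a feedback vertex set.

### 3.2 Bounded Degree

In this section, we show that at small degree a single subformula controls all the others (Lemma 2), and derive Result 3 (Theorem 1). The subformula is chosen in the manner of a greedy spanner [1]. For monotone CNFs of bounded degree, a related connection between OBDD width and pathwidth appears in [2].

**Lemma 2.** *Let $E$ have degree $\Delta\ge1$, and let every subformula of $E$ have subterm width at most $w$. Then $\mathsf{cstw}(E)\le2w^{\Delta^6}$.*

*Proof.* Process the clauses of $E$ in order of nonincreasing size. Discard a clause $c$ if it has a variable $v$ such that every variable of $c$ occurs in some previously kept clause in which $v$ occurs. Otherwise keep $c$. Let $E^*$ consist of the kept clauses, and choose an ordering $\sigma$ of $\mathsf{var}(E)$ with $\mathsf{stw}(E^*,\sigma)\le w$.

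Fix a prefix $P$. Let $a$ and $a^*$ be the numbers of active clauses in $E$ and $E^*$.

**Claim.** $a\le\Delta^2a^*$.

*Proof of Claim.* Suppose an active clause $c$ was discarded because of $v$. Then $c$ has a variable $v'$ such that exactly one of $v,v'$ lies in $P$. Some kept clause contains both variables and is therefore active. Thus every active clause of $E$ shares a variable with an active clause of $E^*$. A clause shares a variable with at most $\Delta^2$ clauses, itself included. ∎

**Claim.** $a^*\le\Delta^4\log_2w$.

*Proof of Claim.* Group the clauses of $E^*$ by their remainder $r$ outside $P$, and consider only groups containing an active clause. For such a group $r$ is nonempty, so the group has at most $\Delta$ clauses. Hence there are at least $a^*/\Delta$ groups.

List a group as $c_1,\dots,c_m$ in processing order, and pick a variable $v$ of $r$. The clause $c_1$ is a longest one in the group, so it has a variable in $P$. For $i>1$, the clause $c_i$ was not discarded because of $v$, so it has a variable occurring in none of $c_1,\dots,c_{i-1}$. This variable does not occur in $r$, and hence lies in $P$. We have found distinct variables in $P$, one in each $c_i$.

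Let $W_r$ be the set of variables in $P$ that occur in the group. By the above, some assignment of $W_r$ satisfies the whole group. Another assignment leaves $c_1$ unsatisfied. So whether $r\in E^*[f]$ depends only on the values of $f$ on $W_r$, and both outcomes occur.

Since $|W_r|\le\Delta^2$, each $W_r$ meets at most $\Delta^3$ of these sets, itself included. We can therefore greedily choose at least $a^*/\Delta^4$ groups whose sets $W_r$ are pairwise disjoint. Assigning these sets independently gives $w\ge2^{a^*/\Delta^4}$. ∎

A $P$-subterm of a subformula of $E$ is determined by which active clauses are satisfied and by whether some finished clause is unsatisfied. This leaves at most $2^{a+1}\le2w^{\Delta^6}$ possibilities. ∎

**Theorem 1.** *Let $\mathcal F$ have few subterms and be closed under clause deletion. Let $F$ be a CNF of size $s\ge2$ at deletion distance $k$ from $\mathcal F$.*

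1. *If $\mathcal F$ has bounded degree, then $F$ has OBDD size at most $2^ks^{O(1)}$.*
2. *If $\mathcal F$ is also closed under variable deletion, then $F$ has OBDD size at most $2^{k+O(s^{6/7}\log s)}$.*

*The implied constants depend only on $\mathcal F$.*

*Proof.* Let $p$ be the subterm bound of $\mathcal F$. Let $E\in\mathcal F$ be obtained from $F$ by deleting a set of size $k$, so that $\mathsf{size}(E)\le s$. The first item follows from Lemma 2 with $w=p(s)$, Lemma 1, and Fact 1.

For the second item, let $\Delta=\lceil s^{1/7}\rceil$. Delete from $E$ all clauses with more than $\Delta$ literals and all variables with more than $\Delta$ occurrences. These are at most $2s/\Delta$ deletions, and the result is a member of $\mathcal F$ of degree $\Delta$. Lemma 2 and two applications of Lemma 1 give
$$\mathsf{cstw}(F)\le2^{k+2s/\Delta}\cdot2p(s)^{\Delta^6}=2^{k+O(s^{6/7}\log s)}.$$
Fact 1 completes the proof. ∎

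## 4 Incompilability at Distance One

In this section, we prove Result 1 (Section 4.1) and Result 2 (Section 4.2).

Both proofs use the following observation. Say that a clause $c$ is *shadowed* at $P$ by a clause $c'\subsetneq c$ if all variables of $c\setminus c'$ lie in $P$. An assignment of $P$ that leaves $c$ unsatisfied then leaves $c'$ unsatisfied, with the same remainder. Hence, when $c'$ is present, $c$ can be ignored in counting $P$-subterms. This remains true after variables are deleted.

### 4.1 Closure under Variable and Clause Deletion

In this section, we define formulas on a grid (Definition 2). We prove that all formulas obtained from them by deletion have small subterm width (Lemma 3), whereas one more variable forces exponentially many rectangles (Lemma 4).

**Definition 2 (Grid Formulas).** Let $d\ge2$. A *cell* is a pair $(i,j)$ with $1\le i,j\le d$, lying in *row* $i$ and *column* $j$. Write $(i',j')\prec(i,j)$ if $j'<j$, or if $j'=j$ and $i'<i$.

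There is a variable $x_{i,j}$ for each cell, and a variable $u_{i,j}$ for $1\le i\le d$ and $0\le j\le d$. The CNF $E_d$ has the following *vertical*, *horizontal*, and *crossing* clauses for each cell:
$$\begin{aligned}
v_{i,j}&=\{\neg x_{i,j},\neg x_{i+1,j}\}\qquad(\text{only if }i<d),\\
h_{i,j}&=\{u_{i,j-1},u_{i,j}\},\\
c_{i,j}&=h_{i,j}\cup\{\neg x_{i,j}\}\cup\{x_{i',j'}\mid i'\ne i,\ (i',j')\prec(i,j)\}.
\end{aligned}$$
The CNF $F_d$ is obtained from $E_d$ by adding a new variable $z$ positively to each horizontal clause. The class $\mathcal G$ consists of all CNFs obtained from some $E_d$ by deleting variables and clauses.

The class $\mathcal G$ is closed under variable and clause deletion, and deleting $z$ from $F_d$ gives $E_d\in\mathcal G$.

**Lemma 3.** *Every $G\in\mathcal G$ has subterm width at most $32(|\mathsf{var}(G)|+1)^2$, and a witnessing ordering can be computed in polynomial time.*

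*Proof.* Let $G$ be obtained from $E_d$. Put $Y=\mathsf{var}(G)$ and $K=\{c\in E_d\mid c|_Y\in G\}$, so that $G=\{c|_Y\mid c\in K\}$. Call a cell $(i,j)$ *exposed* if $x_{i,j}\in Y$ and $h_{i,j}\notin K$.

We order all variables of $E_d$ as follows.

- List the $x$-variables according to $\prec$.
- Split each sequence $u_{i,0},\dots,u_{i,d}$ into *segments*, by cutting between $u_{i,j-1}$ and $u_{i,j}$ whenever $(i,j)$ is exposed.
- For each exposed cell $(i,j)$, insert the segment ending in $u_{i,j-1}$ immediately after $x_{i,j}$.
- Append the last segments of the rows at the end, one after another.

Call this ordering $\sigma$. Its restriction to $Y$ is computable from $G$ in polynomial time. Indeed, we find the exposed cells by testing whether $h_{i,j}|_Y\in G$ for each $x_{i,j}\in Y$, and the rest is comparison of indices.

The construction gives three properties.

(a) Both $u_{i,j-1}$ and $u_{i,j}$ come after $x_{i,j}$, which is the last $x$-variable of $c_{i,j}$.

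(b) If $(i,j)$ is not exposed, then $u_{i,j}$ immediately follows $u_{i,j-1}$.

(c) If $(i,j)$, $(i,j')$, and $(i,j'')$ are exposed and $j<j'<j''$, then all variables of $c_{i,j}$ precede $x_{i,j''}$.

Fix a prefix $P$ of $\sigma$, and let $f\colon P\cap Y\to\{0,1\}$. We apply the terms "finished" and "satisfied" to the original clauses in $K$, so that
$$G[f]=\{c|_{Y\setminus P}\mid c\in K,\ f\text{ does not satisfy }c\}.$$

Let $\alpha$ be the first $x$-variable that $f$ sets to $1$. Let $\beta$ be the first such variable outside the row of $\alpha$. Either may be undefined. For any row $i$, the first $x$-variable set to $1$ outside row $i$, if there is one, is $\alpha$ or $\beta$. Hence $\alpha$ and $\beta$ determine which crossing clauses are satisfied by a positive $x$-literal.

Call $c_{i,j}\in K$ *open* if it is unfinished, $(i,j)$ is exposed, and $x_{i,j}\in P$. By (c), each row has at most two open clauses. If an open clause $c_{i,j}$ is unsatisfied, then $f(x_{i,j})=1$ and no earlier $x$-variable outside row $i$ is set to $1$. Thus all unsatisfied open clauses lie in the row of $\alpha$.

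**Claim.** The subterm $G[f]$ is determined by the following data:

- $\alpha$ and $\beta$;
- whether some finished clause of $K$ is unsatisfied;
- the values of the last variable of $P$ and of the last $x$-variable of $P$, if they are assigned;
- which open clauses in the row of $\alpha$ are satisfied.

*Proof of Claim.* It suffices to consider the unfinished clauses of $K$.

If such a vertical clause has a variable in $P$, this is the last $x$-variable of $P$. If such a horizontal clause has a variable in $P$, this is the last variable of $P$, by (b).

For an unfinished crossing clause $c_{i,j}$, one of four cases applies.

1. If $x_{i,j}\notin P$, then by (a) only positive $x$-literals of the clause are assigned. So $\alpha$ and $\beta$ determine whether it is satisfied.
2. If $x_{i,j}\in P$ and $h_{i,j}\in K$, then the clause is shadowed by $h_{i,j}$ and can be ignored.
3. If $x_{i,j}\in P\setminus Y$, then the cell is not exposed. By (a) and (b), the assigned literals are positive $x$-literals and possibly a literal on the last variable of $P$.
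4. Otherwise the clause is open. Either it lies outside the row of $\alpha$ and is satisfied, or its status is recorded. If $\alpha$ is undefined, it is satisfied. ∎

The data take at most $(|Y|+1)^2\cdot2\cdot4\cdot4$ values, which proves the lemma. ∎

The next proof adapts the usual row and column argument for the width of a grid.

**Lemma 4.** *Color the variables of $F_d$ red and blue so that each color receives at least $d^2/3$ of the $x$-variables. Writing $F_d$ as a disjunction of rectangles for this partition requires at least $2^{d/9}$ rectangles.*

*Proof.* We reduce to set disjointness.

**Claim.** Some restriction of $F_d$ equals $\bigwedge_{l=1}^{e}(a_l\vee b_l)$ with $e\ge d/9$, where the $a_l$ are red literals, the $b_l$ are blue literals, and all $2e$ variables are distinct.

*Proof of Claim.* Suppose first that at least $d/9$ columns contain $x$-variables of both colors. In each such column, choose a vertical clause with one variable of each color. Leave the variables of the chosen clauses free. Set all other $x$-variables to $0$, and set $z$ and all $u$-variables to $1$. Exactly the chosen clauses remain.

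Suppose next that every row contains $u$-variables of both colors. In each row, choose a clause $h_{i,j}$ with one variable of each color. Leave these variables free. Set all other $u$-variables to $1$, and set $z$ and all $x$-variables to $0$. Again exactly the chosen clauses remain.

In the remaining case, the $u$-variables of some row $i$ all have one color, say red. At least $d/3$ columns contain a blue $x$-variable, and fewer than $d/9$ contain $x$-variables of both colors. So more than $2d/9$ columns contain only blue $x$-variables. Choose a set $J$ of at least $d/9$ of them whose indices have the same parity.

For each $j\in J$, leave $x_{i,j}$ and $u_{i,j}$ free and set $u_{i,j-1}=0$. Set all other $x$-variables to $0$, and set $z$ and all other $u$-variables to $1$. The horizontal clauses are satisfied by $z$. The vertical clauses are satisfied because all free $x$-variables lie in one row. For $j\in J$, the clause $c_{i,j}$ becomes $\{u_{i,j},\neg x_{i,j}\}$. Every other crossing clause is satisfied by its negative literal. ∎

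Restrictions of rectangles are rectangles, so it suffices to treat the formula in the claim. Consider its $2^e$ models that make exactly one literal of each clause true. Given two of them, there is an $l$ such that one falsifies $a_l$ and the other falsifies $b_l$. Combining the red part of the former with the blue part of the latter falsifies the formula. Hence no rectangle of the disjunction accepts two of these models. ∎

**Theorem 2.** *The class $\mathcal G$ has constructive few subterms and is closed under variable and clause deletion. The CNF $F_d$ has $n=2d^2+d+1$ variables, size $O(d^4)$, and deletion distance one from $\mathcal G$. Every structured DNNF for $F_d$, and hence every OBDD, has size $\Omega(2^{d/9})=2^{\Omega(\sqrt n)}$.*

*Proof.* The statements about $\mathcal G$ and the parameters of $F_d$ follow from Lemma 3 and Definition 2.

Take any vtree. Starting at the root, repeatedly move to a child containing at least half of the current $x$-variables, and stop when at most $2d^2/3$ of them remain. At least $d^2/3$ then remain. Apply Fact 3 and Lemma 4 at this node. ∎

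### 4.2 Closure under Clause Deletion

In this section, we bring the exponent arbitrarily close to linear (Theorem 3). Each long clause now has $t$ short clauses that can shadow it. Two long clauses always clash on some variable, and the clashes are spread over $t$ levels, one for each digit of an index. An ordering that reads all levels early isolates one long clause. Reading a single level only splits the indices into a small number of groups.

**Definition 3 (Digit Formulas).** Fix $t\ge2$. Let $L$ be a positive multiple of $6$, and let $N=L^t$. An *index* is a number $p\in\{0,\dots,N-1\}$, with base $L$ digits $p_1,\dots,p_t$. Sums of indices are taken modulo $N$.

Each index $p$ *owns* variables $a_p,b_p,g_{p,1},\dots,g_{p,t}$. There are also *switches* $y_0,\dots,y_t$. Put
$$B_p=\{b_p\}\cup\{g_{q,i}\mid q<p,\ 1\le i\le t,\ q_i\ne p_i\}.$$
The CNF $E_{t,L}$ has the following *short*, *long*, and *address* clauses, for all indices $p$, all $1\le i\le t$, and all indices $q<r$:
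$$\begin{aligned}
m_{p,i}&=B_p\cup\{y_i\}\cup\{\neg g_{p,1},\dots,\neg g_{p,i}\},\\
c_p&=B_p\cup\{y_1,\dots,y_t\}\cup\{\neg g_{p,1},\dots,\neg g_{p,t},\neg a_p\},\\
e_{q,r}&=\{y_0,b_{q+r},\neg a_q,\neg a_r\}\cup\{a_o\mid o\ne q,r\}.
\end{aligned}$$
The CNF $F_{t,L}$ is obtained by adding a new variable $z$ positively to each short clause. The class $\mathcal H_t$ consists of all subformulas of the CNFs $E_{t,L}$, as $L$ varies.

**Lemma 5.** *Every $K\in\mathcal H_t$ of size $s$ has subterm width at most $2^{2t+4}(s+1)^{2t+2}$, and a witnessing ordering can be computed in polynomial time.*

*Proof.* Let $K\subseteq E_{t,L}$. For each index $p$, let $\lambda(p)$ be the largest $i$ with $m_{p,i}\in K$, or $0$ if there is none. Order the variables as follows.

- List the switches.
- For $p=0,\dots,N-1$, list the *first block* $g_{p,\lambda(p)+1},\dots,g_{p,t},a_p$.
- For $p=0,\dots,N-1$, list the *second block* $g_{p,1},\dots,g_{p,\lambda(p)},b_p$.

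The restriction of this ordering to $\mathsf{var}(K)$ is computable in polynomial time. In every clause, the unique $b$-variable comes last. In particular, it is unassigned if the clause is unfinished.

Fix a prefix $P$ and an assignment $f\colon P\cap\mathsf{var}(K)\to\{0,1\}$. The *current* index is the owner of the last variable of $P$, if it has one. Call $c_p\in K$ *open* if it is unfinished, $\lambda(p)=0$, and $a_p\in P$. We record the following data.

1. Whether some finished clause of $K$ is unsatisfied, together with the assigned values of the switches and of the variables owned by the current index. This gives at most $2^{1+(t+1)+(t+2)}$ possibilities.

2. For each level $i$, the least $q$ with $f(g_{q,i})=1$, and the least $q'$ with $f(g_{q',i})=1$ and $q'_i\ne q_i$, where these exist. This gives at most $(s+1)^{2t}$ possibilities. It determines, for every $p$, whether $f$ satisfies a $g$-literal of $B_p$.

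3. The set of address clauses of $K$ having no true $a$-literal. All address clauses contain all $a$-variables. So this set is empty or is determined by any one of its members, which gives at most $s+1$ possibilities.

4. The set of unsatisfied open clauses. Suppose $c_q$ and $c_p$ are open with $q<p$, and choose $i$ with $q_i\ne p_i$. The variable $g_{q,i}$ is assigned, and it occurs negatively in $c_q$ and positively in $c_p$. Thus at most one open clause is unsatisfied, which gives at most $s+1$ possibilities.

**Claim.** These data determine $K[f]$.

*Proof of Claim.* Item 1 accounts for the finished clauses. Items 1 and 3 account for the unfinished address clauses.

Let $m_{p,i}\in K$ be unfinished. Since $i\le\lambda(p)$, its variables owned by $p$ lie in the second block of $p$. If any of them is in $P$, then $p$ is current. So items 1 and 2 determine whether the clause is satisfied.

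Let $c_p\in K$ be unfinished. If $a_p\notin P$, then a variable owned by $p$ can be in $P$ only if $p$ is current, and items 1 and 2 again suffice. If $a_p\in P$ and $\lambda(p)\ge1$, then $P$ contains the switches and the first block of $p$. So $c_p$ is shadowed by $m_{p,\lambda(p)}\in K$. In the remaining case $c_p$ is open, and item 4 applies. ∎

Multiplying the four counts proves the lemma. ∎

**Lemma 6.** *Every OBDD for $F_{t,L}$ has size at least $2^{N/(6(tL+1))}$.*

*Proof.* Choose a prefix $P$ of its ordering that contains exactly $N/3$ of the $a$-variables. We find a set $I$ of at least $N/(6(tL+1))$ indices, assignments $f_S$ of $P$ for $S\subseteq I$, and assignments $f'_p$ of the remaining variables for $p\in I$, such that
$$f_S\cup f'_p\text{ satisfies }F_{t,L}\quad\Longleftrightarrow\quad p\notin S.\tag{1}$$
The assignments $f_S$ then give $2^{|I|}$ distinct restrictions, and Fact 2 applies.

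In each case below, $z$ and the switches have fixed values, whether or not they lie in $P$. Unless stated otherwise, the $b$-variables have value $1$, and the $a$- and $g$-variables have value $0$.

*Case 1: at least $N/6$ of the $b$-variables lie in $P$.* Let $I=\{p\mid b_p\in P\}$. Set $y_0=0$, and set $z$ and the other switches to $1$. Only address clauses remain. Let $f_S$ set $b_q=0$ for all $q\in S$.

The set $U=\{q\mid a_q\notin P\}$ has $2N/3$ elements. So for each $p$, at least $N/3>2$ indices $q$ satisfy both $q\in U$ and $p-q\in U$. At most two indices satisfy $2q\equiv p\pmod N$. We can therefore choose $q<r$ in $U$ with $q+r\equiv p\pmod N$.

Let $f'_p$ set $a_q=a_r=1$. Every address clause except $e_{q,r}$ is satisfied by a negative $a$-literal. The clause $e_{q,r}$ is satisfied exactly when $b_p=1$. This proves (1).

If Case 1 fails, more than $N/6$ indices $p$ satisfy $a_p\in P$ and $b_p\notin P$. Give such an index the *type* $(i,p_i)$, where $i$ is least with $g_{p,i}\in P$, or the type $\infty$ if there is no such $i$. There are $tL+1$ types. Let $I$ consist of the indices of a most frequent type.

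*Case 2: the indices in $I$ have a type $(i,\delta)$.* Set $z=y_i=0$, and set the other switches to $1$. Since $t\ge2$, only the short clauses $m_{q,i}$ remain.

Let $f_S$ set $g_{q,i}=1$ for all $q\in S$. Let $f'_p$ set $b_p=0$ and $g_{p,1}=\dots=g_{p,i-1}=1$. These variables lie outside $P$ by the definition of the type.

For $q\ne p$, the clause $m_{q,i}$ is satisfied by $b_q$. Every $g$-variable with value $1$ is either owned by $p$ or has the form $g_{q,i}$ with $q_i=\delta=p_i$. So no literal of $B_p$ is true. Hence $m_{p,i}$ is satisfied exactly when $g_{p,i}=0$, which proves (1).

*Case 3: the indices in $I$ have type $\infty$.* Set $z=y_0=1$ and $y_1=\dots=y_t=0$. Only long clauses remain.

Let $f_S$ set $a_q=1$ for all $q\in S$. Let $f'_p$ set $b_p=0$ and $g_{p,1}=\dots=g_{p,t}=1$. For $q\ne p$, the clause $c_q$ is satisfied by $b_q$. The clause $c_p$ is satisfied exactly when $a_p=0$. Again (1) holds. ∎

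**Theorem 3.** *For every fixed $t\ge2$, the class $\mathcal H_t$ has constructive few subterms and is closed under clause deletion. The CNF $F_{t,L}$ has $n=(t+2)(L^t+1)$ variables, size $O(n^3)$, deletion distance one from $\mathcal H_t$, and OBDD size $2^{\Omega(n^{1-1/t})}$.*

*Proof.* Deleting $z$ from $F_{t,L}$ gives $E_{t,L}\in\mathcal H_t$. The remaining statements follow from Definition 3 and Lemmas 5 and 6. ∎

Taking $t\ge1/\varepsilon$ gives Result 2. We can now answer the question from the introduction.

**Corollary 1.** *For every $\varepsilon>0$ and infinitely many $n$, there are CNFs $E'\subseteq E$ of polynomial size, with $E$ on $n$ variables, such that:*

- *every subformula of $E$ has an OBDD of polynomial size, constructible in polynomial time;*
- *under every ordering, $E$ or $E'$ requires an OBDD of size $2^{\Omega(n^{1-\varepsilon})}$.*

*The polynomials depend only on $\varepsilon$.*

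*Proof.* Fix $t\ge\max\{2,1/\varepsilon\}$. Let $E=E_{t,L}$, and let $E'$ consist of its long and address clauses. Lemma 5 and Fact 1 give the first item.

The formulas $E$ and $E'$ are the restrictions of $F_{t,L}$ by $z=0$ and $z=1$. OBDDs for them with a common ordering can be joined under a node testing $z$, giving an OBDD for $F_{t,L}$. Theorem 3 now gives the second item. ∎

## 5 Conclusion

The few subterms property does not by itself yield fixed-parameter OBDD size, even for classes closed under deletion. Under closure for clause deletion alone, one additional variable can bring the exponent arbitrarily close to linear. A common ordering for all subformulas suffices to restore the fixed-parameter bound, and classes of bounded degree that have few subterms and are closed under clause deletion always provide one.

For classes closed under both kinds of deletion, our bounds at distance one do not match: the worst case lies between $2^{\Omega(s^{1/4})}$ and $2^{O(s^{6/7}\log s)}$. The argument of Section 4.2 does not extend to this setting, since deleting the $g$-variables removes the clashes between long clauses.

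Both constructions use clauses of unbounded size. We leave open whether bounded clause size, without a bound on variable occurrences, suffices for the first item of Theorem 1. Finally, Theorem 5 of [4] additionally assumes a fixed-parameter algorithm for finding deletion sets. Its proof uses the lemma refuted by Example 1, but we have not established that additional hypothesis for $\mathcal G$.
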